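# Anchored Densest Subhypergraph: Optimal Locality and Subquadratic Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized dense subgraph discovery seeks a dense set near a seed set $R$ while reading little of the input. Huang, Gleich and Veldt gave an exact strongly local algorithm for the anchored densest subhypergraph problem with locality parameter $\varepsilon\ge1$. Their bound on the explored region is quadratic in the seed volume $\nu$ and also grows with the rank of the hypergraph. Under their assumption that $R$ has density $\Omega(1)$, we replace it by $O(\nu+\nu\min\{\nu,1/(\varepsilon-1)\})$, with no dependence on the rank. We prove that the dependence on $\nu$ and $\varepsilon$ is optimal, even for randomized constant-factor approximation in graphs. Our main technical contribution is to bypass the resulting quadratic barrier at $\varepsilon=1$. We construct in polynomial time a single index of near-linear size, independent of $R$ and $\varepsilon$. With it, every query is answered exactly by reading $O(\nu^{3/2})$ words, in time $\nu^{1.9+o(1)}$. Both bounds can be polynomially smaller than the number of edges inside the answer.

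## 1 Introduction

A large network is often analyzed through many small questions, each about the surroundings of a reference set of nodes. Strongly local algorithms suit this use because their cost depends on the reference set and not on the network. For low-conductance cuts, flow-based methods explore a region whose volume is linear in that of the seeds [16, 18].

Less is known for dense sets. Dai, Qiao and Chang [5] introduced the anchored densest subgraph problem, which penalizes vertices outside a seed set $R$ in proportion to their degree. Huang, Gleich and Veldt [10] extended it to hypergraphs and scaled the penalty by a parameter $\varepsilon$, so that $\varepsilon=1$ is the original problem. They proved that strong locality is possible for $\varepsilon\ge1$ and impossible for constant $\varepsilon<1$. This leaves open how much of the input a local algorithm has to read.

We first answer that question when the input is given by incidence lists. Theorem 1 gives an exact algorithm whose exploration is linear in the seed volume for every fixed $\varepsilon>1$ and never depends on the rank. Theorem 2 shows that its growth as $\varepsilon$ approaches 1 is unavoidable.

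We then show that preprocessing removes the quadratic cost (Theorem 3). We contract groups of vertices that no optimal set can split, apart from the seeds themselves. We also store a background flow that redistributes sink capacity so that it pays for reading the contracted graph. The table compares the bounds when $R$ has density $\Omega(1)$, in the notation of Section 2.

| Result | Access | Amount explored |
|---|---|---|
| [10, Theorem 4] | lists | $O((\bar\nu+\lvert R\rvert)(\bar\nu+\Delta(R)))$ hyperedges, and $r$ times as many vertices |
| Theorem 1 | lists | $O(\nu+\bar\nu\min\{\bar\nu,1/(\varepsilon-1)\})$ words in total |
| Theorem 2 | lists | $\Omega(\nu\min\{\nu,1/(\varepsilon-1)\})$ words, for $\varepsilon-1$ below a constant |
| Theorem 3 | index | $O(\nu^{3/2})$ words, in time $\nu^{1.9+o(1)}$ |

## 2 Preliminaries and Related Work

Let $\mathcal H=(V,\mathcal E)$ be an unweighted hypergraph of rank $r$. It has no isolated vertices, repeated hyperedges or hyperedges of size one. Write $e[S]$ for the number of hyperedges contained in $S$, $\mathrm{Vol}(S)$ for the sum of the degrees in $S$, and $\Delta(S)$ for their maximum. For a nonempty seed set $R$, the volume and fractional volume are
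$$\nu=\mathrm{Vol}(R),\qquad \bar\nu=\sum_{v\in R}\sum_{e\ni v}\frac1{|e|}\le\frac\nu2 .$$
A function on nodes is extended to sets by summation.

**Problem 1 (Anchored Densest Subhypergraph [10]).** Given $\mathcal H$, $R$ and $\varepsilon\ge1$, find a nonempty $S\subseteq V$ maximizing $d(S)=f(S)/|S|$, where
$$f(S)=e[S]-\tfrac{\varepsilon}{2}\mathrm{Vol}(S\setminus R).$$

We call a maximizer a *densest set*, denote its density by $d^*$, and put $\gamma=\varepsilon-1$. The function $f$ is supermodular. A single seed has density zero, so $d^*\ge0$.

### 2.1 Access Model and Cut Tools

The hypergraph is stored as incidence lists in arbitrary order. A *probe* reads one word: a degree, a hyperedge size, a list entry or, when there is an index, one word of the index. The entry for a hyperedge of size two names the other endpoint. For running times, we call $\varepsilon$ *short* if it is a ratio of integers of magnitude $\nu^{O(1)}$.

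The running time in Theorem 3 uses two known results.

* A maximum flow in a directed graph with $m$ arcs and polynomially bounded integer capacities can be computed deterministically in time $m^{1+o(1)}$ [4].
* Given an undirected weighted graph with at most $n$ nodes and $m$ edges, one can compute in time $\tilde O(m+n)$ a graph with $O(n\eta^{-2}\log n)$ edges that preserves all cuts within a factor $1\pm\eta$, with high probability in $n$ [2]. After rescaling, we may assume that no cut decreases.

### 2.2 Related Work

Dai, Qiao and Li [6] study which density objectives admit strongly local algorithms. Zhang et al. [19] approximate the anchored problem additively using local shortest augmenting paths. Zhou, Sun and Fang [20] give faster approximate and exact algorithms for graphs. Kapralov et al. [11] treat a different local problem, bipartite densest subgraph. To our knowledge, no subquadratic bound in $\nu$ was known for Problem 1 at $\varepsilon=1$.

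Charging exploration to saturated sink arcs is the method of [16, 18, 10], and the term $1/(\varepsilon-1)$ in Theorem 1 comes from that method. The index builds on the friendly cut sparsifiers of Abboud, Krauthgamer and Trabelsi [1], which are related to the contractions of Kawarabayashi and Thorup [13]. A cut is friendly if every vertex keeps a fixed fraction of its edges on its own side. In [1], friendly cuts of size at most $w$ are preserved using $O(n\sqrt w\log^4n)$ edges in total. We follow their plan of decomposing, shaving and contracting. We need a bound on every vertex subset with no dependence on $n$, so we use a different decomposition.

## 3 An Undirected Cut Formulation

We represent large hyperedges by stars, in the spirit of the gadgets in [17]. Let $G$ be the graph whose nodes are the vertices of $\mathcal H$ and its hyperedges of size at least three. Each hyperedge of size two is an edge of $G$, and each larger hyperedge is joined to its members. Then $G$ is simple and does not depend on the query. Write $\partial A$ for the number of edges leaving a node set $A$.

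For $\beta\ge0$, the network $N_\beta$ gives every edge of $G$ capacity 1 in both directions. Each seed $v$ has an arc from the source $s$ of capacity $\sigma(v)=\deg(v)$. The arcs to the sink $t$ have capacities
$$\tau(v)=2\beta\ \ (v\in R),\qquad \tau(v)=2\beta+\gamma\deg(v)\ \ (v\in V\setminus R),\qquad \tau(e)=|e|-2 .$$
We identify a cut with its source side $A$, omitting $s$. Its capacity is $\mathrm{cap}(A)=\sigma(R\setminus A)+\tau(A)+\partial A$.

**Lemma 1.** For every $S\subseteq V$,
$$\min_{A\cap V=S}\mathrm{cap}(A)=\nu+2\big(\beta|S|-f(S)\big).$$
The minimum is attained by $A_S=S\cup\{e:|e|\ge3,\ e\subseteq S\}$, and every minimizer contains $A_S$.

*Proof.* Let $j=|e\cap S|$. A hyperedge node $e$ costs $j$ outside $A$ and $2|e|-2-j$ inside $A$. The second cost is $j-2$ if $e\subseteq S$ and is at least $j$ otherwise. An edge of size two also costs $j-2$ if it is contained in $S$, and $j$ otherwise. These costs sum to $\mathrm{Vol}(S)-2e[S]$. The terminal arcs of the vertices add $\mathrm{Vol}(R\setminus S)+2\beta|S|+\gamma\mathrm{Vol}(S\setminus R)$. ∎

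Taking $\beta=0$ gives
$$2f(S)+\#\{\text{size-two hyperedges cut by }S\}\le\nu. \tag{1}$$

One minimum cut at any $\beta<d^*$ already locates the answer.

**Lemma 2.** Partition $V$ into classes so that some densest set $S^*$ is a union of classes, and merge each class into one node. Let $A$ be a minimum cut of the merged $N_\beta$, where $0\le\beta<d^*$. Then $S^*\subseteq A$.

Given the nodes of $A$, their sizes and volumes, and their incident edges, a densest set can be found with at most $|A\cap V|+1$ minimum cuts on those edges. If $\beta=\Omega(1)$ and $\varepsilon$ is short, $O(\log\nu)$ cuts suffice.

*Proof.* By Lemma 1, $T=A\cap V$ maximizes $f(S)-\beta|S|$ among unions of classes. Supermodularity gives
$$f(S^*\cup T)-f(T)\ge f(S^*)-f(S^*\cap T)\ge d^*|S^*\setminus T|.$$
Since $d^*>\beta$, the set $S^*\setminus T$ is empty.

For $S\subseteq T$ we have $A_S\subseteq A_T\subseteq A$. So after merging all nodes outside $A$ into $t$, one minimum cut maximizes $f(S)-\beta'|S|$ over unions of classes in $T$, for any $\beta'\ge0$. Dinkelbach's iteration strictly shrinks its set and needs at most $|T|+1$ such cuts [10, Theorem 2].

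If $\beta=\Omega(1)$, then $2\beta|T|\le\mathrm{cap}(A)\le\nu$ gives $|T|=O(\nu)$. For short $\varepsilon$, distinct densities then differ by at least $\nu^{-O(1)}$, and binary search applies. ∎

## 4 An Optimal Strongly Local Algorithm

Call a node *saturated* if its sink arc is full. We read a list only when its node is saturated, and only until a way out appears. The sink arc of a hyperedge pays for reading its non-seed members, which removes the dependence on the rank.

**Algorithm 1 (lazy augmentation in $N_\beta$).**

1. For each $v\in R$ and each $e\ni v$ with $|e|\ge3$, send $1-2/|e|$ units along $s\to v\to e\to t$.
2. Run breadth-first search from $s$ in the residual network. Scan lists in order, caching the entries, and stop on reaching the first unsaturated node.
3. If such a node is reached, augment to $t$ through it by the bottleneck capacity and repeat Step 2. Otherwise return the set of nodes reached.

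**Lemma 3.** Algorithm 1 returns the inclusion-minimal minimum cut, together with all its incident edges. It makes $O(\nu+\min\{\bar\nu/\gamma,(\bar\nu/\beta)^2\})$ probes, where division by zero gives $\infty$. The number of arithmetic operations is polynomial in this bound.

*Proof.* The last search finds the set reachable in the residual network of a maximum flow, and reads its lists completely. This proves the first statement.

After Step 1, the unused source capacity is $2\bar\nu$. The unused sink capacity of a hyperedge node $e$ is $|e\setminus R|(1-2/|e|)\ge|e\setminus R|/3$. Saturated nodes stay saturated, so their final set $X$ satisfies
$$\sum_{e\in X}|e\setminus R|\le6\bar\nu,\qquad \beta|X\cap V|\le\bar\nu,\qquad \gamma\,\mathrm{Vol}((X\cap V)\setminus R)\le2\bar\nu .$$
Only lists of $R\cup X$ are read. Those of seeds and hyperedge nodes have total length at most $2\nu+6\bar\nu$. The remaining lists belong to non-seed vertices and have total length at most $2\bar\nu/\gamma$.

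We bound the entries read in these remaining lists a second way. Set aside the last entry read in each list, at most $\bar\nu/\beta$ entries in all. At most $(\bar\nu/\beta)^2$ entries lead to vertices in $X$, because $G$ is simple. At most $6\bar\nu$ lead to hyperedge nodes in $X$.

Any other entry $(v,y)$ has $y\notin X$ and was passed over by a search, so its arc was full at that time. Step 1 did not use this edge, and every augmenting path that enters $y$ goes directly to $t$. Each such entry therefore accounts for its own unit of augmentation, and there are at most $2\bar\nu$ of them.

Finally, the paths are shortest augmenting paths and use only probed edges. The Edmonds–Karp argument [7] bounds their number by a polynomial in the number of probes. ∎

**Theorem 1.** For every $\varepsilon\ge1$ and every rank, a deterministic algorithm solves Problem 1 exactly with
$$O\Big(\nu+\min\Big\{\frac{\bar\nu}{\varepsilon-1},\ \Big(\frac{\bar\nu}{d^*}\Big)^2\Big\}\Big)$$
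probes, whenever this bound is finite. The number of arithmetic operations is polynomial in the bound, and $d^*$ need not be known.

*Proof.* Try $B=\nu,4\nu,16\nu,\dots$. Run Algorithm 1 with $\beta=0$ if $B\ge\bar\nu/\gamma$, and with $\beta=\bar\nu/\sqrt B$ otherwise. Each run makes $O(B)$ probes.

By Lemma 1, the returned cut is nonempty exactly when $\beta<d^*$. In that case finish with Lemma 2, using singleton classes. If the cut is empty and $\beta=0$, return a single seed. Any run that does not end the process has $B<\bar\nu/\gamma$ and $B\le(\bar\nu/d^*)^2$. Summing the geometric series gives the bound. ∎

When $d(R)=\Omega(1)$, the bound is never worse than the hyperedge count of [10], because $\nu+\bar\nu^2\le(\bar\nu+|R|)(\bar\nu+\Delta(R))$. For fixed $\varepsilon>1$ it is $O(\nu)$ with no assumption on $d(R)$. In the remaining range it is optimal.

**Theorem 2.** For every $\alpha\ge1$ there is $\gamma_0>0$ such that the following holds for infinitely many $\nu$ and all $\varepsilon\in[1,1+\gamma_0]$. Consider a randomized algorithm with only list access to graphs with $\mathrm{Vol}(R)=\nu$ and $d(R)=1$. If it returns a set of density at least $d^*/\alpha$ with probability at least $1/2$, then in the worst case it makes
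$$\Omega_\alpha\big(\nu\min\{\nu,1/(\varepsilon-1)\}\big)$$
probes.

Appendix B gives the construction.

## 5 Subquadratic Queries with an Index

The hard instances hide a few useful edges among many edges that no good solution cuts. Preprocessing can contract the latter. That alone does not bound the exploration, because a flow algorithm also visits nodes outside the optimal set. We therefore rewrite the cut function so that every node has sink capacity at least proportional to its list length divided by $\sqrt\nu$.

The index has one level for each $h=1,2,4,\dots$, ending at the first $h$ with $h^2\ge\mathrm{Vol}(V)$. A query uses the smallest $h$ with $h^2\ge\nu$. Fix one level.

### 5.1 A Locally Sparse Contraction

Let $G_2$ be the graph on $V$ formed by the hyperedges of size two.

**Lemma 4.** In deterministic polynomial time one can find a spanning subgraph $F$ of $G_2$ with these properties.

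1. Every vertex has $F$-degree zero or at least $20h$.
2. If $S$ cuts at most $h^2$ edges of $F$, then every component $P$ of $F$ has $|P\cap S|\le h$ or $|P\setminus S|\le h$.
3. For every $X\subseteq V$, at most $26h|X|+2\partial_{G_2}X$ edges of $G_2\setminus F$ have both ends in $X$.

Appendix A.1 contains the proof. The *core* of a nontrivial component $P$ consists of the vertices $v\in P$ with $\deg_F(v)\ge0.9\deg(v)$. Here $\deg(v)$ counts hyperedges of all sizes.

**Lemma 5.** Suppose $\nu\le h^2$ and $1\le\varepsilon\le3/2$. For every densest set $S^*$ and every core $C$, the set $C\setminus R$ is contained in $S^*$ or disjoint from it.

*Proof.* Let $P$ be the component of $C$ and let $v\in C\setminus R$, so $\deg(v)\ge20h$. By (1), $S^*$ cuts at most $h^2$ edges of $F$. Lemma 4 leaves two cases.

Suppose $|P\cap S^*|\le h$ and $v\in S^*$. Removing $v$ loses at most $h+0.1\deg(v)\le0.15\deg(v)$ hyperedges and saves a penalty of at least $\deg(v)/2$. Then $f(S^*\setminus\{v\})>f(S^*)\ge0$, contradicting optimality.

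Suppose $|P\setminus S^*|\le h$ and $v\notin S^*$. Then $|S^*|\ge19h$, so (1) gives $d^*<h$. Adding $v$ increases $f$ by at least $0.9\deg(v)-h-0.75\deg(v)\ge2h>d^*$, again a contradiction. ∎

Let $G_h$ be $G$ with each core contracted, keeping parallel edges and dropping loops. Write $\deg_h$ for its degrees. For a node $x$ made of vertices, let $\mu(x)$ be their number. For a hyperedge node, let $\mu(e)=|e|-2$. Put $\kappa=1040$.

**Lemma 6.** Every node set $Y$ of $G_h$ satisfies $\deg_h(Y)\le\kappa\,(h\mu(Y)+\partial Y)$.

*Proof.* Let $X$ be the set of vertices represented in $Y$, and put $\ell(v)=\deg(v)-\deg_F(v)$. An edge counted by $\ell(X)$ is an edge of $G_2\setminus F$ inside $X$ (counted twice), or leaves $Y$, or ends at a hyperedge node of $Y$. Since $|e|\le3\mu(e)$ and $\partial_{G_2}X\le\partial Y$, Lemma 4 gives
$$\ell(X)\le52h\mu(Y)+5\partial Y.$$

An edge of $G_h$ inside $Y$ is either not in $F$, or is an $F$-edge with an endpoint $v$ outside the cores. Such a vertex has $\deg_F(v)<9\ell(v)$. So at most $10\ell(X)$ edges lie inside $Y$, and $\deg_h(Y)\le\partial Y+20\ell(X)$. ∎

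### 5.2 A Background Flow

Put $b(x)=\deg_h(x)/\kappa-h\mu(x)$. Attach to $G_h$ source arcs of capacity $\max\{b(x),0\}$ and sink arcs of capacity $\max\{-b(x),0\}$. Lemma 6 says that $b(Y)\le\partial Y$ for all $Y$, so a maximum flow fills every source arc. This yields an antisymmetric edge function $g$ with $|g|\le1$ whose net outflows satisfy
$$\mathrm{out}(x)\ge\deg_h(x)/\kappa-h\mu(x). \tag{2}$$
Set $g=0$ on edges inside cores.

The level stores $g$, the node containing each vertex, and the adjacency lists of $G_h$ with the original endpoints of every edge. For each node it also stores its members, volume, $\mu$, $\deg_h$ and $\mathrm{out}$. This takes $O(\mathrm{Vol}(V))$ words.

Adding a flow to a cut function and compensating at the terminals is a standard reparametrization [14]. Here one flow serves all queries at the level.

**Lemma 7.** Suppose $d(R)=\Omega(1)$. There are $\beta=\Omega(1)$ and a partition satisfying the hypotheses of Lemma 2, and a network $N'$ with the same minimum cuts as the merged $N_\beta$. For a constant $0<c\le1$, its terminal capacities $\sigma',\tau'$ and its edges satisfy the following.

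1. The total source capacity is at most $6\nu$. The nodes with $\sigma'>0$ have total sink capacity at most $6\nu$.
2. Each direction of each edge has capacity within $1\pm\frac1{2h}$. At most $\mu(y)\mu(z)$ edges join nodes $y$ and $z$.
3. After $O(\nu)$ initial probes, the terminal capacities of a node $z$ take $O(1)$ probes. Its edges take $O(\mathrm{len}(z))$ probes, where $\mathrm{len}(z)$ is at least its degree and
$$\tau'(z)\ge c\big(\mu(z)+\mathrm{len}(z)/h\big).$$

*Proof.* Read the lists of $R$, which determine $d(R)$. Let $\lambda$ be the largest power of two not exceeding $\min\{1,d(R)\}$. Put $\beta=\lambda/2<d^*$ and $\theta=\lambda/(2h)$.

First let $\varepsilon\le3/2$. The nodes of $N'$ are the individual seeds and the nonempty sets $x'=x\setminus R$ for nodes $x$ of $G_h$. Hyperedge nodes are unchanged, and for them we read $x\cap R$ as empty. Lemma 5 shows that this partition is admissible. The edges of $x'$ are obtained from the stored list of $x$ and the lists of $x\cap R$. So we take $\mathrm{len}(x')=\deg_h(x)+\mathrm{Vol}(x\cap R)$, and $\mathrm{len}(v)=\deg(v)$ for a seed.

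Give each arc $(y,z)$ capacity $1-\theta g(y,z)$, and add $\theta\,\mathrm{out}(z)$ to the sink capacity of each node $z$. No cut changes, since $\mathrm{out}(A)$ is the sum of $g$ over the arcs leaving $A$. Next add $2\deg(v)$ to both terminal capacities of each seed $v$, and $3\mathrm{Vol}(x\cap R)$ to both terminal capacities of $x'$. This shifts all cuts equally and leaves total source capacity at most $6\nu$.

A seed now has sink capacity at least $\lambda+\deg(v)$. By (2), the sink capacity of $x'$ is at least
$$
\begin{aligned}
&\lambda\big(\mu(x)-|x\cap R|\big)+\theta\big(\mathrm{out}(x)-\mathrm{Vol}(x\cap R)\big)+3\mathrm{Vol}(x\cap R)\\
&\qquad\ge\frac\lambda2\mu(x)+\frac{\lambda\deg_h(x)}{2\kappa h}+\mathrm{Vol}(x\cap R).
\end{aligned}
$$
Thus the inequality in item 3 holds with constant $\lambda/(2\kappa)$.

If $\varepsilon>3/2$, use $G$ itself with $\mathrm{len}$ equal to the degree, and only add $2\deg(v)$ to both terminal capacities of each seed. The same inequality holds because $\gamma>1/2$ and $|e|-2\ge|e|/3$.

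In both cases, finish by subtracting from both terminal capacities of each node the smaller of its source capacity and half its sink capacity. A node that retains source capacity now has sink capacity below its former source capacity. This gives item 1, and item 3 holds with $c=\lambda/(4\kappa)$. The multiplicity bound in item 2 holds because $G$ is simple. ∎

### 5.3 A Two-Stage Flow Algorithm

In $N'$, any set of nodes with total sink capacity $O(\nu)$ can be read with $O(h\nu)$ probes. To make the time subquadratic too, we work in two stages. The first grows the explored region using many flow computations on a sparsifier, until only $O(\eta\nu)$ units of flow are missing. The second uses the true edges and needs only $O(\sqrt{\eta\nu})$ flow computations. Using a sample to leave a small residual problem goes back to Karger [12].

**Lemma 8.** A minimum cut of $N'$, with all its incident edges, can be found with $O(\nu^{3/2})$ probes. The result is always correct. For short $\varepsilon$, the time is $\nu^{19/10+o(1)}$ with high probability in $\nu$.

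Appendix A.2 contains the proof.

**Theorem 3.** For every hypergraph of size $p=\sum_e|e|$, an index of $O(p\log p)$ words can be built in deterministic polynomial time with the following property. For every $\varepsilon\ge1$ and every $R$ with $d(R)=\Omega(1)$, Problem 1 is solved exactly with $O(\nu^{3/2})$ probes. For short $\varepsilon$, the query time is $\nu^{19/10+o(1)}$ with high probability in $\nu$. Neither query bound depends on the size or rank of the hypergraph.

*Proof.* There are $O(\log p)$ levels. Each has size $O(p)$ and is built by Lemma 4 and one maximum flow.

For a query, apply Lemmas 7, 8 and 2 in turn. The last step uses only edges already read, and for short $\varepsilon$ takes time $\nu^{3/2+o(1)}$. By (1), the answer has at most $\nu/(2d^*)=O(\nu)$ vertices, which are read from the member lists. ∎

## 6 Conclusion

With incidence lists alone, the worst-case cost of exploring around a seed set grows from linear to quadratic as $\varepsilon$ falls to 1, and approximation does not avoid this. One seed-independent index makes exact queries subquadratic for all $\varepsilon\ge1$. We do not know whether the exponents $3/2$ and $19/10$ are optimal, or whether the index can be built in near-linear time. The algorithms have not been implemented.

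## A Proofs

### A.1 Proof of Lemma 4

**Construction.** Start with $F=G_2$ and apply the following operations while possible, giving priority to the first.

*Peel.* If $0<\deg_F(v)<20h$, delete all $F$-edges at $v$.

*Split.* For each nontrivial component $P$ and each pair $u,v\in P$, minimize
$$\Phi(T)=\partial_FT+h\,|N_F(u)\setminus T|+h\,|N_F(v)\cap T|$$
over $T\subseteq P$, where $N_F$ denotes the neighborhood in $F$. This is one minimum cut problem. Suppose some choice has $\Phi(T)\le3h^2$. While a vertex has more than two thirds of its $F$-edges in the cut, move it to the other side. Then delete the cut edges.

At the start of a split, $T$ contains at least $17h$ neighbors of $u$, and $P\setminus T$ contains at least $17h$ neighbors of $v$. Each move lowers the cut by more than $20h/3$, so there are fewer than $h$ moves. Both sides stay nonempty, and the split deletes between 1 and $3h^2$ edges. The process therefore takes polynomial time, and item 1 holds when it ends.

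**Item 2.** Suppose $S$ cuts at most $h^2$ edges and both $P\cap S$ and $P\setminus S$ have more than $h$ vertices. By averaging, some $u\in P\cap S$ and some $v\in P\setminus S$ each meet at most $h$ cut edges. Then $\Phi(P\cap S)\le3h^2$, so the process has not ended.

**Item 3.** Fix $X$. Peeling deletes at most $20h|X|$ edges inside $X$, since each vertex is peeled at most once.

Call a split *large* if both sides contain more than $h$ vertices of $X$. The potential $\sum_P\max\{|P\cap X|-h,0\}$, summed over components, starts at most $|X|$ and never increases. Each large split lowers it by at least $h$. Large splits thus delete at most $3h^2\cdot|X|/h=3h|X|$ edges.

In any other split, one side meets $X$ in a set $J$ with $|J|\le h$. Charge each deleted edge inside $X$ to its endpoint in $J$. Let $o(v)$ count the edges of $G_2$ from $v$ to $V\setminus X$.

The first time $v$ lies in such a set $J$, it has at most $h+o(v)$ uncut $F$-edges. At most two thirds of its $F$-edges are cut, so it is charged at most $2h+2o(v)$. Afterwards it has at most $h$ remaining $F$-edges inside $X$, which bounds all later charges. The charges total at most $3h|X|+2\partial_{G_2}X$. Adding the three contributions proves item 3. ∎

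### A.2 Proof of Lemma 8

Let $\mathrm{OPT}\le6\nu$ be the maximum flow value of $N'$, and put $\eta=\nu^{-1/5}$. To *explore* a node is to read all its edges. The explored set $X$ initially consists of the nodes with $\sigma'>0$. An edge is *known* if it has an end in $X$, and is a *boundary edge* if it has exactly one. The *load* of a node is the flow on its sink arc.

Each stage starts with zero loads and only increases them. After each round, it explores the nodes whose load has reached half their sink capacity. Each stage therefore adds at most $12\nu$ to $\tau'(X)$. By Lemma 7, $|X|=O(\nu)$, and the numbers of probes and known edges are $O(h\nu)$.

**Stage I.** Treat all edges as undirected with capacity $u=1+\frac1{2h}$. Maintain a graph $\tilde G$ on $X$ whose cuts are between 1 and $1+\eta$ times those of the edges inside $X$.

We do this by merge-and-reduce [15]. Sparsify each round's new internal edges as one batch. Whenever two stored graphs represent equally many batches, replace them by a sparsifier of their union. Each call has accuracy $\Theta(\eta/\log\nu)$, uses fresh randomness, and decreases no cut. The union $\tilde G$ of the stored graphs has $\tilde O(\nu/\eta^2)$ edges.

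The state consists of a load at each node of $X$ and an outward flow $\varphi(e)\in[0,u]$ on each boundary edge. The load of an unexplored node is the flow it receives. The *demand* of $x\in X$ is its load plus the flow on its boundary edges. We keep the demands routable from $s$ in $\tilde G$. With $\delta=c/(2h)$, a round proceeds as follows.

1. Compute a flow in $\tilde G$ meeting the demands.
2. Augment it by as much as possible without lowering any demand. A node $x$ may take, in addition, its unused sink capacity plus $\min\{\delta,u-\varphi(e)\}$ for each of its boundary edges $e$.
3. Distribute the extra amount at $x$ greedily among these allowances. Then explore the nodes that are at least half loaded, and update $\tilde G$.

An unexplored node $z$ gains at most $\delta\,\mathrm{len}(z)\le\tau'(z)/2$ in a round, so no sink overflows. When $z$ is explored, its load can be routed over the former boundary edges that carried it. Sparsifying preserves routability because no cut decreases.

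**Progress in Stage I.** The state defines a flow in the network consisting of $\tilde G$, all edges not inside $X$ at capacity $u$, and the terminal arcs. Every cut of this network is at least the corresponding cut of $N'$. So if the total load is $L$, its residual network carries at least $\mathrm{OPT}-L$ units.

Decompose that residual flow into paths, stop each path at its first boundary edge if it has one, and scale by $\delta/2$. Since $u\le2$, the result is feasible in Step 2. Each round therefore closes a $\delta/2$ fraction of the gap. After $\lceil(2/\delta)\ln(6/\eta)\rceil=O(h\log\nu)$ rounds, $L\ge\mathrm{OPT}-\eta\nu$, and Stage I ends.

This flow uses only $\tilde G$, boundary edges and terminal arcs. Their cuts exceed those of the known part of $N'$ by a factor of at most $1+O(\eta+1/h)=1+O(\eta)$. Hence the known part of $N'$ has maximum flow at least $\mathrm{OPT}-O(\eta\nu)$.

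**Stage II.** Start from the zero flow in $N'$. In each round, augment to a maximum flow of the known subnetwork without lowering any load. Let $A$ be the set reachable from $s$ in its residual network.

If $A\subseteq X$, no residual arc of $N'$ leaves $A\cup\{s\}$, so $A$ is a minimum cut and we return it. Otherwise explore the nodes that are at least half loaded and continue. This stage is correct whatever happened in Stage I, so we abandon Stage I if a sparsifier fails in a way that prevents a step.

**Progress in Stage II.** Let $a_i$ be the amount added in round $i$, and let $\rho_i$ be the amount still missing from $\mathrm{OPT}$ after it. Stage I gives $\rho_1=O(\eta\nu)$. The following count uses simplicity of $G$, as does the layer argument of Even and Tarjan [8].

**Claim.** If round $i$ is not the last, then $a_i\ge c/2$ and $(a_i+a_{i+1})^2\ge c^2\rho_i/8$.

*Proof.* Let $Y\ne\emptyset$ consist of the nodes of $A$ that were unexplored at the start of round $i$. They were less than half loaded then and are saturated now. Thus
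$$a_i\ge\tau'(Y)/2\ge c\mu(Y)/2\ge c/2.$$

Decompose a residual flow of value $\rho_i$ in $N'$ into paths. Stop each path just after its first arc leaving $A\cup\{s\}$. That edge was not known, so it goes from $Y$ to a node $z$ that was also unexplored. By Lemma 7, the amount ending at $z$ is at most
$$2\mu(Y)\mu(z)\le 4a_i\tau'(z)/c^2 .$$

Scale the paths by $c^2/(8a_i)\le1$. Now $z$ receives at most $\tau'(z)/2$, and that much of its sink capacity was free at the start of round $i$. After discarding at most $a_i$ units in total, the paths fit the remaining sink capacities. All their edges are known in round $i+1$, because $Y$ has been explored. Therefore $a_{i+1}\ge c^2\rho_i/(8a_i)-a_i$, which gives the claim. ∎

Put $D=a_i+a_{i+1}=\rho_{i-1}-\rho_{i+1}$. The claim gives $\rho_{i-1}=\rho_i+a_i\le(8/c^2+2/c)D^2$. So $\sqrt\rho$ falls by a positive constant every two rounds, and Stage II has $O(\sqrt{\eta\nu})$ rounds.

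**Running time.** For short $\varepsilon$, all capacities lie on a common grid of spacing $\nu^{-O(1)}$, to which we round the sparsifier weights upward. Capacities above $7\nu$ can be truncated in calls to the solver. Thus [4] applies.

In Stage I we maintain the sum of the allowances at each node, so each flow computation has $\tilde O(\nu/\eta^2)$ arcs. In Step 3, a boundary edge that is touched receives $\delta$, or becomes full and is retired, or is the last one touched at its node in that round. These events number $\tilde O(h\nu)$ in total.

Including sparsification, Stage I takes time $\nu^{3/2+o(1)}\eta^{-2}$. Stage II takes time $\sqrt{\eta\nu}\cdot\nu^{3/2+o(1)}$. Both are $\nu^{19/10+o(1)}$. ∎

## B Example for Theorem 2

**Construction.** Fix an integer $a>6\alpha$. By [3], there is a constant $D_0$ such that for all large even $k$, some $D_0$-regular graph on $k$ vertices has at least $2a\min\{|J|,k-|J|\}$ edges leaving every vertex set $J$. Put
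$$D=2\big\lfloor\min\{k,1/\gamma\}/4\big\rfloor .$$
Take $k$ large enough and $\gamma_0$ small enough that $D\ge\max\{D_0,9a\}$.

The graph has three parts $R,K,Z$, each with $k$ vertices.

* $R$ induces a cycle, and $Z$ is independent.
* $K$ induces the union of the graph above and a $D$-regular circulant graph, with repeated edges kept once.
* An $a$-regular bipartite graph joins $R$ to $K$, and a $4a$-regular bipartite graph joins $K$ to $Z$.

Then $d(R)=1$ and $\nu=(a+2)k$. Add a very large disjoint matching as padding. Assign the vertex names uniformly at random, and order every list independently and uniformly at random.

**Good solutions contain most of $Z$.** In a graph,
$$2f(S)=\mathrm{Vol}(S\cap R)-\partial S-\gamma\,\mathrm{Vol}(S\setminus R).$$
We have $\mathrm{Vol}(K\cup Z)\le k(2D+9a)\le3kD$ and $\gamma D\le1/2$. Hence $2f(R\cup K\cup Z)\ge ak$, and $d^*\ge a/6>\alpha$.

Now let $|S\cap Z|\le k/2$ and $J=S\cap K$. Writing $e(\cdot,\cdot)$ for the number of edges between two sets,
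$$2f(S)\le2|S\cap R|+a|J|-e(J,K\setminus J)-e(J,Z\setminus S).$$
If $|J|\le2k/3$, expansion gives $e(J,K\setminus J)\ge a|J|$. Otherwise $e(J,Z\setminus S)\ge4a|J|-2ak\ge a|J|$. In both cases $d(S)\le1<d^*/\alpha$. A successful output therefore names more than $k/2$ vertices of $Z$, and by (1) it has at most $\nu$ vertices in all.

**Finding $Z$.** Consider a deterministic algorithm with $q\le kD/(128a)$ probes whose output has at most $\nu$ vertices. It guesses at most $q+\nu$ names that it has not been shown. With enough padding, the probability that any guess lies in $K\cup Z$ is at most $1/10$. Until such a guess occurs, names in $Z$ are learned only from the lists of $K$.

Each of these lists has at least $D$ entries, of which $4a$ lie in $Z$, and probing it is sampling without replacement [9]. While fewer than $D/2$ of its entries have been read, a new entry lies in $Z$ with conditional probability at most $8a/D$. At most $2q/D$ lists are read further, and each reveals at most $4a$ vertices of $Z$. The expected number of vertices of $Z$ found is thus at most $16aq/D\le k/8$.

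By Markov's inequality, the algorithm succeeds with probability at most $1/4+1/10<1/2$. Averaging over random bits gives the same bound for randomized algorithms on this distribution. Success with probability $1/2$ on every instance therefore requires more than
$$\frac{kD}{128a}=\Omega_\alpha\big(\nu\min\{\nu,1/\gamma\}\big)$$
probes. ∎
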